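\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbZ}{\mathbb Z}
\newcommand{\bbE}{\mathbb E}
\newcommand{\q}{{\rm q}}
\newcommand{\cut}{{\rm cut}}
\newcommand{\tot}{{\rm tot}}
\newcommand{\es}{{\rm err}_{\rm site}}
\newcommand{\et}{{\rm err}_{\rm tot}}

\begin{document}

\title{Moment Tensor Potentials: the worst-case convergence law for finite-range tight binding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The error of Moment Tensor Potentials (MTP) has been observed to decay like a power of the number $N$ of basis functions.

We determine the worst-case rate for tight binding with Gevrey-smooth, finite-range hopping, zero chemical potential and electronic temperature $0\le T\le1$. Configurations may contain any number of atoms, subject to a minimal distance that is at most half the hopping range. For MTP bases closed under deleting tensors, lowering their ranks and changing their contractions, the best site-energy error for $T>0$ is $\exp(-\Theta(T\log N/\log\log N))$ as $N\to\infty$. Thus no choice of radial functions and cut-off makes their convergence algebraic. For general linear potentials on a divisor-closed set of $N$ products of densities, the best total-energy error per atom is $N^{-\Theta(T)}$. At $T=0$ both errors lie between two negative powers of $\log N$. At low temperature, a similar lower bound holds for sums of Lipschitz functions of boundedly many descriptors of bounded body order.
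\end{abstract}

\section{Introduction}

Interatomic potentials fitted to quantum-mechanical (QM) data are now a standard tool of molecular modelling. Many of them are systematically improvable: the error can be made small by enlarging the model. The value of this property depends on how large the model has to be.

We distinguish two groups of such potentials. Linear potentials expand the energy of an atom in products of sums over its neighbors. They include the Moment Tensor Potentials (MTP) of Shapeev \cite{Shapeev} and the atomic cluster expansion (ACE) \cite{Drautz,Dusson}. Nonlinear potentials apply a kernel model \cite{GAP} or a neural network \cite{BP} to descriptors of low body order.

For a tight-binding model with analytic hopping and a fixed number of atoms, Shapeev proved exponential convergence in the polynomial degree, and noted that it is not trivial to let the number of atoms grow. He argued that the error should be algebraic in the number $N$ of basis functions, and measured the rate $N^{-0.227}$ for tungsten. Power laws have since been observed for many potentials \cite{LBD}. Thomas, Chen and Ortner \cite{TCO} proved exponential convergence in the body order, uniformly in the number of atoms, at a rate proportional to the electronic temperature $T$ when there is no gap. Upper bounds in terms of $N$, under regularity assumptions on the many-body terms, were given in \cite{BDOT}.

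The negative results known to us are of a different kind. Descriptors of limited body order or angular resolution can fail to separate environments \cite{Pozdnyakov,DC,HDPD}, and the practical limits of body-ordered potentials are discussed in \cite{Bigi}. Zweig and Bruna \cite{ZB} proved exponential lower bounds for certain symmetric neural networks, using a specially constructed target function. We know of no earlier work that determines the rate in $N$ for the energy of a fixed QM model.

In the present paper we find this rate for the tight-binding model of \cite{Shapeev}, with Gevrey-smooth hopping of finite range in place of analytic hopping. The error is measured in the worst case over separated configurations of any size. We prove the following, for $0\le T\le 1$.
\begin{enumerate}
\item For MTP bases that are \emph{full} (a closure property of all truncations by degree, body order, rank and radial index), the best site-energy error for $T>0$ is $\exp(-\Theta(T\log N/\log\log N))$. This is slower than every power of $N$. Truncation by degree is slower still.
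\item For linear potentials on any divisor-closed set of products of densities, the best error for $T>0$ is $N^{-\Theta(T)}$, even if only total energies are fitted. At $T=0$, accuracy $\varepsilon$ per atom requires $N\ge\exp(c\varepsilon^{-1/2})$.
\item At low temperature the same lower bound holds for shallow nonlinear potentials, with $N$ multiplied by a bound on their outer functions and Lipschitz constants.
\end{enumerate}

The lower bounds come from a molecule whose atoms form two rings or one, depending on the positions of a number of switches. The reduction of parity to connectedness by switches appears in Minsky and Papert \cite{MP}, and we compose switches as in permutation branching programs \cite{Barrington}. We also use the rank method \cite{NW} and the multiparty correlation method \cite{BNS,HG} of complexity theory. Regular polygons were used in \cite{DC} to defeat a finite angular resolution. Our contribution is to realize these obstructions exactly in the QM energy, with an amplitude that matches the upper bounds.

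Section \ref{sec:IP} defines the model and the potentials, and Section \ref{sec:main} states the theorems. The lower bounds are proved in Section \ref{sec:lower} and the upper bounds in Section \ref{sec:upper}.

\section{Interatomic Potentials}\label{sec:IP}

A configuration is a set $x\subset\bbR^3$ of $N_\tot$ identical atoms with mutual distances at least $\delta>0$. The environment $u=(u_1,\ldots,u_J)$ of an atom lists the relative positions of all the other atoms, and we put $u_0:=0$. A potential is a symmetric function $V(u)$ that ignores atoms beyond a finite, but arbitrary, radius $R_\cut$. Its total energy $E(x)$ is the sum of $V$ over the environments of all atoms.

\subsection{The Tight-Binding Model}

As in \cite{ChenOrtner,Shapeev}, for $0\le i,j\le J$ let $H_{ij}:=\varphi(|u_i-u_j|)$ if $i\ne j$, and $H_{ii}:=0$. Define
\[
V^\q(u):=\big(f_T(H)\big)_{00},\qquad
f_T(\epsilon):=\frac{\epsilon}{1+e^{\epsilon/T}},\qquad f_0(\epsilon):=\min(\epsilon,0).
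\]
The total energy is $E^\q(x)={\rm Tr}\,f_T(H)$. We set the Boltzmann constant to one and take $0\le T\le1$ in an arbitrary fixed unit of energy. We assume throughout:
\begin{description}
\item[(H1)] Finite range: $r_0:=\sup\{r:\varphi(r)\ne0\}$ satisfies $2\delta\le r_0<\infty$.
\item[(H2)] Gevrey smoothness: $|\varphi^{(j)}(r)|\le C^{j+1}(j!)^\gamma$ for all $j\geq 0$ and $r\ge\delta/2$, with some $\gamma>1$.
\end{description}
An exponential multiplied by a standard smooth cut-off is an example. We fix a bond length $d\in(r_0/\sqrt2,r_0)$ with $t:=\varphi(d)\ne0$. Two atoms of the lattice $d\bbZ^3$ then interact exactly when they are nearest neighbors.

The errors of a potential are
\[
\es(V):=\sup_u|V(u)-V^\q(u)|,\qquad
\et(V):=\sup_x\frac{|E(x)-E^\q(x)|}{N_\tot}\le\es(V),
\]
where the suprema run over configurations of all sizes. The theorem of \cite{Shapeev} concerns site energies. The second error leaves the potential free to distribute the energy among the atoms in any way.

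The constants $c,C>0$ depend only on $\varphi$, $\delta$, $d$ and on parameters declared to be fixed. They never depend on $T$ or on the potential.

\subsection{Moment Tensor Potentials}

Given arbitrary radial functions $f_{\mu,\nu}$ that vanish beyond $R_\cut$, the moment tensor of radial index $\mu$ and rank $\nu$ is
\[
M_{\mu,\nu}(u):=\sum_{i=1}^J f_{\mu,\nu}(|u_i|)\,u_i^{\otimes\nu}.
\]
Let $\alpha$ be a symmetric $k\times k$ matrix of nonnegative integers, and put $\mu_i:=\alpha_{ii}$ and $\nu_i:=\sum_{j\ne i}\alpha_{ij}$. The basis function $B_\alpha$ is obtained from the \emph{factors} $M_{\mu_1,\nu_1},\ldots,M_{\mu_k,\nu_k}$ by contracting $\alpha_{ij}$ indices of the $i$-th factor with the $j$-th, for all $i<j$. Explicitly,
\begin{equation}\label{eq:B}
B_\alpha(u)=\sum_{l_1,\ldots,l_k=1}^J\ \prod_{i}f_{\mu_i,\nu_i}(|u_{l_i}|)\prod_{i<j}(u_{l_i}\cdot u_{l_j})^{\alpha_{ij}},
\end{equation}
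with $B_\alpha=1$ if $k=0$. An MTP is a finite sum $V=\sum_{\alpha\in A}c_\alpha B_\alpha$.

We call $A$ \emph{full} if, together with $\alpha$, it contains every index whose list of factors equals that of $\alpha$ or results from it by deleting factors and lowering ranks. The degree truncations
\begin{equation}\label{eq:level}
A_D:=\Big\{\alpha:\sum_{i}(w_1+w_2\mu_i+\nu_i)\le D\Big\},\qquad w_1,w_2>0\text{ fixed},
\end{equation}
are full, and remain so under additional bounds on $k$, $\mu_i$ and $\nu_i$.

To avoid counting redundant functions, we let $\dim A$ be the dimension of the span of the $B_\alpha$, $\alpha\in A$, regarded as polynomials in independent symmetric tensors $M_{\mu,\nu}$. Thus $\dim A\le\#A$, and every MTP on $A$ can be written with $\dim A$ basis functions.

\subsection{Other Linear and Nonlinear Potentials}

A \emph{density} is a sum $\sum_{i=1}^J\phi(u_i)$ with an arbitrary compactly supported $\phi:\bbR^3\to\bbR$. A \emph{hierarchical linear potential of size $N$} is a polynomial in finitely many densities whose monomials lie in a set of at most $N$ monomials that is closed under taking divisors. Every MTP and every linear ACE potential has this form for some $N$. Note that $N$ now counts products of tensor entries before contraction, and that rotation invariance is not required.

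Fix $k,m\ge1$. A \emph{shallow potential} is
\begin{equation}\label{eq:shallow}
V(u)=\sum_{j=1}^N F_j\big(\rho_{j1}(u),\ldots,\rho_{jm}(u)\big).
\end{equation}
Here each descriptor has the form $\rho(u)=\sum_{l\le k}\sum_{i_1,\ldots,i_l}\phi_l(u_{i_1},\ldots,u_{i_l})$ with arbitrary functions $\phi_l$, and is scaled so that $|\rho|\le1$ on all environments. Each $F_j:[-1,1]^m\to\bbR$ is bounded by $K\ge1$ and is $K$-Lipschitz. We call $S:=NK$ the size of $V$. Examples are embedded atom models ($k=m=1$), networks with one hidden layer on three-body descriptors ($k=2$, $m=1$), and Gaussian kernel models on such descriptors ($k=4$, $m=1$).

\section{Approximation Error Estimates}\label{sec:main}

The first result applies to every MTP, however its basis functions are selected. It says that high body order and high rank must occur in the same basis function.

\begin{theorem}\label{th:rank}
Let $n\ge2$, and let $V$ be an MTP in which every basis function has fewer than $n$ factors of rank at least $n$. Then
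\[
\es(V)\ge c\,n^{-2}e^{-CTn}.
\]
\end{theorem}

This leads to the convergence law for full bases.

\begin{theorem}\label{th:mtp}
Let $e_N$ be the infimum of $\es(V)$ over all MTPs on full sets $A$ with $\dim A\le N$, with any radial functions and any cut-off. For $N\ge C$,
\[
c\,n^{-2}e^{-CTn}\le e_N\le C\,n^{-1}e^{-cTn},\qquad n:=\frac{\log N}{\log\log N}.
\]
If only the degree truncations \eqref{eq:level} are allowed, then the lower bound holds with $n:=(\log N)^{2/3}$.
\end{theorem}

In particular, $N^s e_N\to\infty$ for every $s>0$ and every $T\in[0,1]$. Among hierarchical linear potentials a power law can be attained, but its exponent is of order $T$.

\begin{theorem}\label{th:linear}
Let $N\ge C$.
\begin{itemize}
\item[(a)] Every hierarchical linear potential of size $N$ satisfies
\[
\et(V)\ge c\,(\log N)^{-2}N^{-CT}.
\]
If $T>0$ and $V$ is continuously differentiable, then the same lower bound holds for the largest error in the force on an atom.
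\item[(b)] There is a hierarchical linear potential of size $N$ with
\[
\es(V)\le C\,(\log N)^{-1}N^{-cT}.
\]
\item[(c)] Let the sites of $d\bbZ^3\setminus\{0\}$ be occupied independently with a fixed probability in $(0,1)$. On this random environment, every hierarchical linear potential of size $N$ satisfies $\bbE|V-V^\q|^2\ge N^{-C}$.
\end{itemize}
\end{theorem}

In (c) the environment is infinite, and $V^\q$ is defined by the same formula, since $H$ is a bounded operator. This part shows that a power law cannot be beaten even on average, for a crystal with random vacancies.

\begin{theorem}\label{th:shallow}
For fixed $k,m\ge1$ there is $T_0>0$ such that, for $0\le T\le T_0$, every shallow potential \eqref{eq:shallow} of size $S\ge3$ satisfies
\[
\et(V)\ge c\,(\log S)^{-2}S^{-CT}.
\]
\end{theorem}

These bounds are caused by the form of the potentials, since the QM energy itself is cheap to compute. The polynomial $P$ of Lemma \ref{lem:poly} gives the error $Cn^{-1}e^{-cTn}$. The number $(P(H))_{00}$ is found by $n$ sparse matrix--vector products on $O(n^3)$ atoms, as in the Fermi operator expansion \cite{Goedecker}. At $T=0$ this recursion reaches accuracy $\varepsilon$ in $O(\varepsilon^{-4})$ operations, whereas the potentials of Theorems \ref{th:mtp}--\ref{th:shallow} need size at least $\exp(c\varepsilon^{-1/2})$ for small $\varepsilon$.

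\section{Proofs of the Lower Bounds}\label{sec:lower}

We first compare the energy of two rings with that of one ring of twice the length. We then build a molecule that switches between the two, and test each class of potentials on it.

\subsection{The Energy of a Ring}

For $\Lambda>0$ write $f_T(\Lambda\cos\theta)=\sum_{l\in\bbZ}g_le^{{\rm i}l\theta}$. Let $T>0$, put $\omega_j:=(2j+1)\pi T$, and define $\kappa_j$ by $\omega_j=\Lambda\sinh\kappa_j$. The partial fraction expansion of $\tanh$ and the Poisson kernel give
\[
f_T(\epsilon)=\frac\epsilon2-2T\sum_{j\ge0}\Big(1-\frac{\omega_j^2}{\epsilon^2+\omega_j^2}\Big),
\qquad
\frac{\sinh^2\kappa}{\cos^2\theta+\sinh^2\kappa}=\tanh\kappa\sum_{l\in\bbZ}(-1)^le^{-2|l|\kappa}e^{2{\rm i}l\theta}.
\]
Hence, for $|l|\ge2$, the coefficient $g_l$ vanishes if $l$ is odd, and
\begin{equation}\label{eq:g}
g_l=(-1)^{l/2}\,2T\sum_{j\ge0}e^{-|l|\kappa_j}\tanh\kappa_j\qquad\text{if $l$ is even}.
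\end{equation}

\begin{lemma}\label{lem:ring}
Let $v_\ell$ be the site energy in a cycle of $\ell$ atoms with nearest-neighbor hopping $t$, and let $\Delta_\ell:=v_\ell-v_{2\ell}$. For even $\ell\ge4$,
\[
|\Delta_\ell|\ge c\,\ell^{-2}e^{-CT\ell}.
\]
\end{lemma}

\begin{proof}
Take $\Lambda=2|t|$ and $T>0$. The eigenvalues of the cycle are $\Lambda\cos(2\pi j/\ell)$, so $v_\ell=\sum_{i\in\bbZ}g_{i\ell}$ and $\Delta_\ell=\sum_{i\text{ odd}}g_{i\ell}$. By \eqref{eq:g} all terms of the last sum have the same sign, and therefore $|\Delta_\ell|\ge|g_\ell|$.

The interval $[1/\ell,\,2/\ell+2\pi T]$ contains at least $1/(2\pi T\ell)$ of the $\omega_j$. For each of them,
\[
\tanh\kappa_j=\frac{\omega_j}{(\omega_j^2+\Lambda^2)^{1/2}}\ge\frac c\ell,
\qquad
\ell\kappa_j\le\frac{\ell\omega_j}\Lambda\le\frac{2+2\pi T\ell}\Lambda .
\]
Keeping only these terms in \eqref{eq:g} gives the claim. The case $T=0$ follows because $|f_T-f_0|\le T$.
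\end{proof}

\subsection{A Molecule with Switches}

From now until Remark \ref{rem:exp}, lengths are measured in units of $d$. Let $k\ge0$, $L\ge1$, and let $z_0\ge2$ be even. For a matrix of bits $a=(a_{ij})$, $0\le i\le k$, $1\le j\le L$, we construct a configuration $X(a)\subset\bbZ^3$. It consists of $2k+2$ strands, labelled by $s=\pm1,\pm3,\ldots,\pm(2k+1)$. Paths are specified by their corners, and every lattice point on a path carries an atom.

\subsubsection*{Layers}

A layer has a height $z$ and an even index $b$ with $|b|\le2k$. In it, strand $s$ follows the path
\[
(s,s,z)\to(s,s',z)\to(s,s',z+2)\to(s,s,z+2)\to(s,s,z+4),
\]
where $s':=s-2$ if $s>b$, and $s':=s+2$ if $s<b$. Put $o:=(b,b,z)$. The strands $b\pm1$ run along two opposite sides of the square with corners $o\pm e_1\pm e_2$, through the midpoints $o\pm e_1$. In this state the switch is \emph{off}.

It is turned \emph{on} by moving these two atoms from $o\pm e_1$ to $o\pm e_2$. The corners are then joined along the other two sides of the square, so the strands $b+1$ and $b-1$ are exchanged. In both states every strand crosses the layer in eight bonds.

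\subsubsection*{Blocks}

For a given $j$, let $\tau_0$ be a layer with $b=0$. For $1\le i\le k$, let $\tau_i$ be two successive layers with $b=2i$ and $b=-2i$. The switches of $\tau_i$ are on if $a_{ij}=1$, and off otherwise. Block $j$ is the stack
\[
\tau_k,\ \ldots,\ \tau_1,\ \tau_0,\ \tau_1,\ \ldots,\ \tau_k
\]
of $4k+1$ layers.

Each strand first rises from $(s,s,0)$ to $(s,s,z_0)$. It then passes through the blocks $1,\ldots,L$, which end at the height $Z:=z_0+4(4k+1)L$. The two outer strands, $s=\pm(2k+1)$, are closed by the paths
\[
(s,s,Z)\to(s,s+4,Z)\to(s,s+4,0)\to(s,s,0).
\]
The other strands are left open. We call $(2k+1,2k+1,0)$ the central atom, and define
\[
\ell:=2z_0+12(4k+1)L+8,\qquad
\sigma(a):=(-1)^{\sum_{j=1}^L\prod_{i=0}^k a_{ij}}.
\]

\begin{lemma}\label{lem:molecule}
The number of atoms of $X(a)$ is independent of $a$ and at most $(2k+2)\ell$. The occupation of each lattice site depends on at most one bit. The site energy of the central atom and the total energy are
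\begin{equation}\label{eq:two}
V^\q=\bar v+\tfrac12\Delta_\ell\,\sigma(a),\qquad E^\q=\bar E+\ell\Delta_\ell\,\sigma(a),
\end{equation}
where $\bar v$ and $\bar E$ are independent of $a$.
\end{lemma}

\begin{proof}
The first two statements are clear from the construction. With all switches off, strand $s$ is a self-avoiding path or cycle on a grid of spacing two in the plane $x_1=s$. These planes are at least two units apart, so only consecutive atoms of a strand are bonded. An atom moved to $o\pm e_2$ has exactly two occupied nearest neighbors, both corners of its square. Thus the bonds are those described above.

The first half $\tau_k,\ldots,\tau_1$ of a block applies a permutation of the strands that preserves the sign of $s$ and commutes with $s\mapsto-s$. The second half applies its inverse. Hence block $j$ acts trivially if $a_{0j}=0$. If $a_{0j}=1$, it exchanges the two strands that the first half brings to the positions $\pm1$, and fixes the others. The exchanged strands are the outer ones exactly when $a_{1j}=\dots=a_{kj}=1$.

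Consequently, the inner strands form $2k$ open paths whose length does not depend on $a$. The outer strands form two cycles of length $\ell$ if $\sigma(a)=1$, and one cycle of length $2\ell$ if $\sigma(a)=-1$. Since $H$ is a direct sum over the connected components, \eqref{eq:two} follows.
\end{proof}

Below, $\bbE_a$ denotes the uniform average over $a$.

\subsection{Moment Tensor Potentials}

\begin{proof}[Proof of Theorem \ref{th:rank}]
We add atoms that do not change the site energy (Step 1) but hide the switches from all moments of low rank (Step 2). We then test against parity (Step 3).

\medskip\noindent{\it Step 1.}
Take $k=0$, $L=n$ and $z_0=10n$. Then $\ell=32n+8$, and $\sigma$ is the parity of $n$ bits. The central atom lies on the line $\bbR(1,1,0)$, which we call the axis. The two positions $\pm e_1+ze_3$ and $\pm e_2+ze_3$ of a movable atom lie on the same circle around the axis, namely
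\[
x_1+x_2=\pm1,\qquad \tfrac12(x_1-x_2)^2+x_3^2=z^2+\tfrac12 .
\]
For each of the $2n$ movable atoms, add $n-1$ atoms on its circle so that, together with its current position, they form a regular $n$-gon. Changing one bit now rotates two polygons around the axis.

The added atoms have no bonds. Indeed, distinct circles are at least $\sqrt2$ apart, and the vertices of one polygon are at least $2z\sin(\pi/n)\ge4z/n\ge40$ apart. The original molecule lies in the set $\{|x_1|\le1,\ x_3\ge0\}$. A point of the circle within distance $2$ of this set has $|x_1|\le3$, $|x_1-x_2|\le7$ and $x_3\ge-2$. Since $z\ge20$, it has $|x_3-z|\le1$, so it is within distance $6$ of the movable atom and is not an added atom. The new configuration is therefore $\delta$-separated, and the site energy is still given by \eqref{eq:two}.

\medskip\noindent{\it Step 2.}
Along one circle, the distance $|u_i|$ to the central atom is constant, and the entries of $u_i^{\otimes\nu}$ are trigonometric polynomials of degree at most $\nu$ in the angle. If $\nu<n$, their sums over a regular $n$-gon do not change when the polygon is rotated. Hence $M_{\mu,\nu}$ is independent of $a$ for $\nu<n$, whatever the radial functions are. For $\nu\ge n$ it is a sum of terms that depend on at most one bit each, so it is affine in $a$.

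\medskip\noindent{\it Step 3.}
Each $B_\alpha$ is multilinear in its factors. By the hypothesis, $V$ is thus a polynomial of degree less than $n$ in the $n$ bits, and $\bbE_a[\sigma V]=0$. On the other hand, $\bbE_a[\sigma V^\q]=\Delta_\ell/2$. Therefore $\es(V)\ge|\Delta_\ell|/2$, and Lemma \ref{lem:ring} completes the proof.
\end{proof}

\begin{lemma}\label{lem:count}
Let $n\ge C$. If a full set $A$ contains an index with at least $n$ factors of rank at least $n$, then $\dim A\ge e^{cn\log n}$.
\end{lemma}

\begin{proof}
Let $p:=\lfloor n/5\rfloor$. Keep $p$ of these factors and lower their ranks to distinct even numbers $\nu_1,\ldots,\nu_p\in[n/2,n]$. The resulting tensors are distinct variables, and $A$ contains all the indices with this list of factors.

Restrict the $i$-th variable to the space $\mathcal H_{\nu_i}$ of traceless symmetric tensors, which is the irreducible representation of ${\rm SO}(3)$ of spin $\nu_i$. By the First Fundamental Theorem \cite{Weyl}, the ${\rm O}(3)$-invariant multilinear forms are spanned by complete contractions. Contractions that involve a trace vanish on these spaces, and the others are our $B_\alpha$. Since the ranks are even, ${\rm O}(3)$ and ${\rm SO}(3)$ have the same invariants. Thus $\dim A$ is at least the multiplicity of spin zero in $\mathcal H_{\nu_1}\otimes\dots\otimes\mathcal H_{\nu_p}$.

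By the Clebsch--Gordan rule, this multiplicity is the number of integer sequences $j_1=\nu_1,j_2,\ldots,j_{p-1}=\nu_p$ such that $(j_{i-1},\nu_i,j_i)$ satisfies the triangle inequalities for $2\le i\le p-1$. Every choice of $j_2,\ldots,j_{p-2}$ in $[n/2,n]$ qualifies. Hence $\dim A\ge(n/2)^{p-3}$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{th:mtp}]
If $A$ is full and $\dim A\le N$, then by Lemma \ref{lem:count} the hypothesis of Theorem \ref{th:rank} holds with some $n\le C\log N/\log\log N$. This gives the first bound.

For the sets $A_D$, consider the complete contractions $M_{\mu,\nu}\!:\!M_{\mu',\nu}$ with $0\le\mu\le\mu'<p$ and $p\le\nu<2p$. For each $\nu$ they are the Gram entries of $p$ vectors in a space of dimension at least $p$, so all of them are algebraically independent. Their number is between $p^3/2$ and $p^3$. The product of any subset of them is a basis function, and its index belongs to $A_D$ if $D\ge Cp^4$. In that case $\dim A_D\ge2^{p^3/2}$.

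Thus $\dim A_D\le N$ implies $D\le C(\log N)^{4/3}$. An index with $n$ factors of rank at least $n$ has degree greater than $n^2$, so Theorem \ref{th:rank} applies with some $n\le C(\log N)^{2/3}$.
\end{proof}

\subsection{Hierarchical Linear Potentials}

Let $Y$ be the set of sites occupied in at least one $X(a)$, so that $\#Y\le2N_\tot$. For $y\in Y$, let $u^y(a)$ list the positions of $X(a)\setminus\{y\}$ relative to $y$. Then
\begin{equation}\label{eq:sites}
E(X(a))=\sum_{y\in Y}{\bf 1}_{\{y\in X(a)\}}\,V(u^y(a)).
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:linear}(a) and (c)]
Take $k=1$ and $z_0=2$, so that $\ell=60L+12$. We regard functions of $a$ as $2^L\times2^L$ matrices, indexed by the two rows $a_0,a_1\in\{0,1\}^L$. Choose the smallest $L$ with $2^L\ge2(8\ell N+1)$. Then $\ell\le C\log N$.

\medskip\noindent{\it Step 1.}
On $u^y(a)$, the vector of densities has the form $\rho'(a_0)+\rho''(a_1)$. Expand each monomial of $V$ by the binomial theorem. Only divisors of that monomial are evaluated at $\rho'(a_0)$, and there are at most $N$ such divisors altogether. Hence $V(u^y(a))$ has rank at most $N$. The indicator in \eqref{eq:sites} only sets some rows or columns to zero. It follows that $E(X(a))$, minus any constant, has rank at most $8\ell N+1\le2^{L-1}$.

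\medskip\noindent{\it Step 2.}
The matrix $\sigma=(-1)^{a_0\cdot a_1}$ has orthogonal rows, so all its singular values equal $2^{L/2}$. Therefore
\begin{equation}\label{eq:had}
\bbE_a|\sigma-R|^2\ge\tfrac12\qquad\text{for every matrix $R$ of rank at most $2^{L-1}$}.
\end{equation}
By \eqref{eq:two}, for every constant $\lambda$,
\begin{equation}\label{eq:rms}
\bbE_a\big|E(X(a))-E^\q(X(a))-\lambda\big|^2\ge\tfrac12\ell^2\Delta_\ell^2 .
\end{equation}
Since $N_\tot\le4\ell$, taking $\lambda=0$ gives $\et(V)\ge c|\Delta_\ell|$, and Lemma \ref{lem:ring} yields the energy bound.

\medskip\noindent{\it Step 3.}
Suppose that all force errors are at most $\varepsilon$. Deform $X(0)$ into $X(a)$ by moving the atoms of the switches simultaneously along straight segments. In the original units, distances stay at least $d/\sqrt2>\delta$, and the atoms travel a total length of at most $C\ell$. So $E-E^\q$ changes by at most $C\ell\varepsilon$. Taking for $\lambda$ its value at $X(0)$, we get $\varepsilon\ge c|\Delta_\ell|$ from \eqref{eq:rms}. This proves (a).

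\medskip\noindent{\it Step 4.}
Translate the central atom to the origin. Enlarge the bounding box of $Y$ by one site in each direction, which gives a box of at most $C\ell$ sites. With probability at least $e^{-C\ell}$, the occupied sites in this box form one of the $X(a)$. Condition on this event and on the occupations outside the box. Then $a$ is uniformly distributed, because all $X(a)$ have the same number of atoms.

The atoms outside the box are not bonded to $X(a)$, and they add constants to the densities. Hence the first formula in \eqref{eq:two} holds, and $V$ has rank at most $N$. By \eqref{eq:had}, the conditional mean-square error is at least $\Delta_\ell^2/8$. Lemma \ref{lem:ring} and $\ell\le C\log N$ now give (c).
\end{proof}

\subsection{Shallow Potentials}

We use the following form of the estimate of Babai, Nisan and Szegedy \cite{BNS}.

\begin{lemma}\label{lem:bns}
Let $k\ge1$. Let $G_0,\ldots,G_k$ be complex functions of $a$ such that $|G_i|\le1$ and $G_i$ does not depend on the $i$-th row. Then
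\[
\big|\bbE_a[\sigma\,G_0\cdots G_k]\big|\le\vartheta:=\exp(-L/2^{2k+1}).
\]
\end{lemma}

\begin{proof}
Apply the Cauchy--Schwarz inequality once for each row. The $i$-th application removes all copies of $G_i$ and duplicates the $i$-th row. Hence the $2^{k+1}$-th power of the left-hand side is at most the average, over independent $a$ and $a'$, of the product of $\sigma$ over the $2^{k+1}$ ways of taking each row from $a$ or from $a'$. This product equals $(-1)^{\sum_j\prod_i(a_{ij}+a'_{ij})}$, whose average is $(1-2^{-k})^L\le\exp(-L/2^k)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:shallow}]
Use $X(a)$ with the given $k$ and with $z_0=2$. Fix $y\in Y$ and one term $F(\rho)$ of \eqref{eq:shallow}, where $\rho$ is the vector of its $m$ descriptors evaluated at $u^y(a)$. Each descriptor is a sum of terms that depend on at most $k$ bits, and each such term is independent of one of the $k+1$ rows. Thus, for every $\xi\in\bbR^m$, the function ${\bf 1}_{\{y\in X(a)\}}e^{{\rm i}\xi\cdot\rho}$ is a product $G_0\cdots G_k$ as in Lemma \ref{lem:bns}.

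Extend $F$ by reflection to a periodic Lipschitz function. By Jackson's theorem \cite{DL}, applied in each variable, it is within $CK/p$ of a trigonometric polynomial of degree $p$ in each variable. The absolute values of the coefficients of this polynomial sum to at most $CKp^m$. With $p:=\lceil\vartheta^{-1/(m+1)}\rceil$ we obtain
\[
\big|\bbE_a\big[\sigma\,{\bf 1}_{\{y\in X(a)\}}F(\rho)\big]\big|\le CK(p^{-1}+p^m\vartheta)\le CKe^{-c_1L},
\]
where $c_1:=2^{-2k-1}/(m+1)$. Summing over the terms and the sites gives $|\bbE_a[\sigma E]|\le C\ell Se^{-c_1L}$.

Since $|\bbE_a\sigma|\le\vartheta$ and $|\bar E|\le C\ell$, formula \eqref{eq:two} gives $|\bbE_a[\sigma E^\q]|\ge\ell|\Delta_\ell|-C\ell\vartheta$. By Lemma \ref{lem:ring},
\[
\et(V)\ge cL^{-2}e^{-C_1TL}-CSe^{-c_1L}.
\]
Let $T_0:=\min(1,c_1/(2C_1))$ and $L:=\lceil C_2\log S\rceil$. If $C_2$ is large enough, the second term is at most half of the first for all $T\le T_0$ and $S\ge3$.
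\end{proof}

\begin{remark}\label{rem:exp}
At $T=0$ the lower bounds on $\es$ and $\et$ also hold for the untruncated hopping $\varphi(r)=\beta_0e^{-qr}$, with $\beta_0\ne0$ and $q>0$, if the power $-2$ is replaced by $-13$. We may assume that $\ell$ is large, and we choose $d$ so that $|t|=\ell^{-11}$. Then $|\Delta_\ell|\ge c|t|\ell^{-2}$ by the homogeneity of $f_0$. The nearest-neighbor part $H_0$ of $H$ satisfies $\|H-H_0\|\le C|t|^{\sqrt2}$, and so
\[
\big\||H|-|H_0|\big\|\le\|H^2-H_0^2\|^{1/2}\le C|t|^{(1+\sqrt2)/2}=o(|\Delta_\ell|).
\]
Thus \eqref{eq:two} holds up to $o(|\Delta_\ell|)$ per atom, which is enough for each of these bounds.
\end{remark}

\section{Proofs of the Upper Bounds}\label{sec:upper}

By {\bf (H1)} and the separation of the atoms, $\|H\|\le\Lambda$ for a constant $\Lambda\ge1$. As in \cite{Goedecker,TCO}, we start by replacing $f_T$ with a polynomial.

\begin{lemma}\label{lem:poly}
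For $n\ge4$ there is a polynomial $P(\epsilon)=\sum_{l\le n}p_l\epsilon^l$ with $\sum_l|p_l|\le C^n$ and $|f_T-P|\le Cn^{-1}e^{-cTn}$ on $[-\Lambda,\Lambda]$.
\end{lemma}

\begin{proof}
Define $P(\Lambda\cos\theta):=\sum_{|l|\le n}g_le^{{\rm i}l\theta}$. We have $|g_l|\le\Lambda$, and the absolute values of the coefficients of the $l$-th Chebyshev polynomial sum to at most $3^l$. This bounds the $p_l$. For $T>0$, by \eqref{eq:g} and $\tanh\kappa\le1-e^{-2\kappa}$,
\[
\sum_{|l|>n}|g_l|\le4T\sum_{j\ge0}e^{-n\kappa_j}\le\frac4\pi\,e^{-n\kappa_0/2}\int_0^\infty e^{-n\kappa/2}\Lambda\cosh\kappa\,{\rm d}\kappa\le\frac Cn\,e^{-n\kappa_0/2}.
\]
In the middle step we compared the $j$-th term with the integral over $\omega=\Lambda\sinh\kappa\in[\omega_j-\pi T,\omega_j]$. Finally, $\kappa_0\ge cT$. The case $T=0$ follows by passing to the limit.
\end{proof}

It remains to approximate $(P(H))_{00}$ to within $e^{-n}$. Multiplying $\varphi(\sqrt\zeta)$ by a Gevrey cut-off that vanishes for $\zeta\le\delta^2/2$ and equals one for $\zeta\geq\delta^2$, we obtain a compactly supported function $\psi$ with
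\[
H_{ij}=\psi(|u_i-u_j|^2)\quad\text{for all $i,j$, including $i=j$},\qquad
\|\psi^{(l)}\|_\infty\le C^{l+1}(l!)^\gamma .
\]

\begin{proof}[Proof of the upper bound in Theorem \ref{th:mtp}]
Let $n$ be a large integer and $R_\cut:=(n+1)r_0$. Take a smooth $f_\cut$ with values in $[0,1]$ that equals one on $[0,nr_0]$ and vanishes beyond $R_\cut$. Put $f_{\mu,\nu}(r):=r^{2\mu}f_\cut(r)$.

Jackson's inequality \cite{DL} states that, for $D\ge2n$, the error of best approximation of $\psi$ by polynomials of degree $D$ on an interval of length $\lambda$ is at most $(C\lambda/D)^n\|\psi^{(n)}\|_\infty$. With $D:=\lceil n^{\gamma+3}\rceil$ we obtain a polynomial $Q$ of degree $D$ such that $|\psi-Q|\le(C/n)^n$ on $[0,4R_\cut^2]$.

Let $\chi_i:=f_\cut(|u_i|)^{1/2}$, and define
\[
H'_{ij}:=\chi_iH_{ij}\chi_j,\qquad \tilde H_{ij}:=\chi_i\,Q(|u_i-u_j|^2)\,\chi_j,\qquad V:=(P(\tilde H))_{00}.
\]
A walk of at most $n$ hops from the central atom stays where $\chi_i=1$, so $(P(H'))_{00}=(P(H))_{00}$. At most $Cn^3$ atoms lie within the cut-off, so $\|\tilde H-H'\|\le Cn^3(C/n)^n$. By the bound on the $p_l$, we get $|V-(P(H))_{00}|\le(C/n)^n\le e^{-n}$.

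Expand $(\tilde H^l)_{00}$ as a sum over $l-1$ intermediate indices, and split each sum into the index $0$ and the indices $1,\ldots,J$. Each resulting term is a sum over $k\le n$ unrestricted neighbors. Its summand is the product of their cut-off factors and a polynomial in their scalar products, of degree at most $4D$ in each neighbor. By \eqref{eq:B}, $V$ is an MTP on the full set
\[
A:=\{\alpha:\ k\le n,\ \mu_i\le2D,\ \nu_i\le4D\}.
\]
The corresponding $B_\alpha$ are polynomials of degree at most $n$ in $CD^4$ tensor entries. Hence $\dim A\le(CD^4)^n\le e^{Cn\log n}$. We take $n:=\lfloor c\log N/\log\log N\rfloor$ and apply Lemma \ref{lem:poly}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:linear}(b)]
Choose a smooth function $\chi$ supported in $(-1,1)^3$ with $\sum_{z\in\bbZ^3}\chi(y-z)^2=1$. Expand each function $\chi(y-z)\chi(y'-z')\psi(|y-y'|^2)$ in a real Fourier series on the product of the two cubes, multiply it by $\chi(y-z)\chi(y'-z')$, and sum over $z$ and $z'$. This gives
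\[
\psi(|y-y'|^2)=\sum_{\lambda,\lambda'}h_{\lambda\lambda'}\,\phi_\lambda(y)\phi_{\lambda'}(y'),
\]
where $|\phi_\lambda|\le1$ and each $\phi_\lambda$ is supported in one cube. The coefficients vanish unless the two cubes are within distance $r_0$, and they decay faster than any power of the frequencies. Thus the sum of $|h_{\lambda\lambda'}|^{1/2}$, over all $\lambda'$ and all $\lambda$ belonging to a given cube, is at most $C$.

Let $\rho_{\lambda'\lambda}:=\sum_{i=0}^J\phi_{\lambda'}(u_i)\phi_\lambda(u_i)$. This is a constant plus a density. It is bounded by $C$, and it vanishes identically unless the two cubes overlap. For $1\le l\le n$,
\[
(H^l)_{00}=\sum\phi_{\lambda_1}(0)\,h_{\lambda_1\lambda_1'}\,\rho_{\lambda_1'\lambda_2}\,h_{\lambda_2\lambda_2'}\cdots\rho_{\lambda_{l-1}'\lambda_l}\,h_{\lambda_l\lambda_l'}\,\phi_{\lambda_l'}(0).
\]
Discard the terms that vanish identically, and give each remaining term the weight $w:=\prod_j|h_{\lambda_j\lambda_j'}|$. The first cube must contain the origin, and the cube of $\lambda_{j+1}$ must overlap that of $\lambda'_j$. Therefore $\sum w^{1/2}\le C^n$.

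Keep the terms with $w\ge\eta^2$. There are at most $C^n/\eta$ of them, and the other terms contribute at most $C^n\eta$. With $\eta:=C_1^{-n}$ and $C_1$ large, we approximate $(P(H))_{00}$ to within $e^{-n}$ by at most $C^n$ terms. Each term is a linear combination of the divisors of one monomial of degree at most $n$ in the densities, and such a monomial has at most $2^n$ divisors. The result is a hierarchical linear potential of size at most $C^n$. We take $n:=\lfloor c\log N\rfloor$ and apply Lemma \ref{lem:poly}.
\end{proof}

\section{Conclusion}

For tight binding with Gevrey-smooth, finite-range hopping, we have determined how the worst-case error of full MTP bases and of hierarchical linear potentials depends on their size. At positive temperature the upper and lower bounds agree up to constants in the exponent. In particular, (1) full MTP bases do not approximate the site energy at any algebraic rate that is uniform in the number of atoms, and (2) the best exponent for hierarchical linear potentials is of the order of the electronic temperature. At zero temperature these potentials, and shallow nonlinear ones, need exponential size for an energy that a matrix recursion computes at polynomial cost.

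These results do not contradict the power law measured in \cite{Shapeev}, which concerns an average error on one database at one cut-off. Three questions remain open here. If contractions are selected individually, as in the $\ell_0$ regularization of \cite{Shapeev}, then Theorem \ref{th:rank} still applies, but Theorem \ref{th:mtp} bounds only the size of the full set from which they are selected. We have shown the factor $\log\log N$ to be necessary for site energies only. Finally, at $T=0$ there is a gap between the powers $-2$ and $-1$.

\end{document}
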